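\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The minimax rate for estimating nested expectations\\ without inner conditional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a nested expectation $\E f(\E[X\mid Y])$, with $Y\in\R^K$, can be estimated from $N$ independent samples of $(X,Y)$. The law of $Y$ is arbitrary, $X$ has bounded conditional variance, and the conditional mean is Lipschitz only after an unknown monotone transformation of each coordinate. For Lipschitz $f$ with Lipschitz gradient, Hironaka and Goda obtained a mean squared error of $O(N^{-1/K}(\log N)^2)$. We prove that the minimax mean squared error under their assumptions has exact order $N^{-1}$ for $K\le2$ and $(N(\log N)^{K+1})^{-4/(K+2)}$ for $K\ge3$. We also treat the case they left open, in which $f$ is only Lipschitz, as in value of information analysis. There the exact order is $(N\log N)^{-2/3}$ for $K=1$ and $(N(\log N)^{K+1})^{-2/(K+2)}$ for $K\ge2$. Finally, we show that their sparse grid estimator is optimal up to logarithms in the second case, while in the first its worst-case error has order $N^{-2/K}$ for $K\ge3$.
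\end{abstract}

\noindent{\small\textbf{Keywords:} nested expectations, Monte Carlo methods, minimax rates, adaptive stratification, value of information}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 62C20, 62G05, 90B50}

\section{Introduction}

\subsection{Overview}
A nested expectation is the mean of a nonlinear function $f$ of a conditional mean. In many applications the inner and outer variables are easy to simulate jointly, but the conditional law is a posterior distribution that is hard to sample. One then wants an estimator that uses joint samples only.

Hironaka and Goda \cite{HG} built such an estimator from recursive stratification and a sparse grid combination of levels. For $N$ samples and $K$ outer variables, they bounded its mean squared error (MSE) by $O(N^{-1/K}(\log N)^2)$. Their model allows dependent or discrete outer variables and a discontinuous conditional mean. They asked whether the bound can be sharpened, whether it extends to $f=\max$, which defines the expected value of sample information (EVSI), and whether the curse of dimensionality can be avoided.

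We answer these questions by finding the minimax MSE in their model up to constant factors; see Table~\ref{tab}. Section~\ref{sec:method} describes our estimator, and Section~\ref{sec:theory} proves matching upper and lower bounds. The estimator is optimal in its use of samples but expensive to compute. Section~\ref{sec:sg} therefore also improves the bound for the original estimator, whose cost is nearly linear.

\begin{table}[ht]
\centering
\caption{Orders of the MSE, with $L=\log N$. The last column is exact.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Sparse grid estimator} & Minimax\\
Function $f$ & $K$ & Bound in \cite{HG} & Theorem~\ref{thm:sg} & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\ \hline\hline
Lipschitz, with & $1$ & $L^2N^{-1}$ & $L^2N^{-1}$ & $N^{-1}$\\
Lipschitz gradient & $2$ & $L^2N^{-1/2}$ & $L^2N^{-1}$ & $N^{-1}$\\
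 & $\ge3$ & $L^2N^{-1/K}$ & $N^{-2/K}$ & $(NL^{K+1})^{-4/(K+2)}$\\ \hline
Lipschitz & $1$ & none & $N^{-2/3}$ & $(NL)^{-2/3}$\\
(includes EVSI) & $\ge2$ & none & $N^{-2/(K+2)}$ & $(NL^{K+1})^{-2/(K+2)}$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}
The estimator of \cite{HG} extends the post-stratification method of \cite{HG0}. Other rates for nested expectations rest on smoothness in known coordinates. Hong et al.\ \cite{HJL} obtained an MSE of order $N^{-\min\{1,4/(K+2)\}}$ by kernel smoothing, assuming that the outer density and the conditional mean are several times differentiable. Kernel ridge regression \cite{WWZ} and nested kernel quadrature \cite{CNB} exploit Sobolev-type smoothness, and the latter uses conditional samples. For quadratic $f$ there are nearest neighbor, rank and kernel estimators \cite{DGLW,GGKL,DV}, which use the special form of that functional.

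The closest minimax results concern $L_r$ norms of a univariate signal in Gaussian white noise. Lepski et al.\ \cite{LNS} estimated the $L_1$ norm through unbiased estimation of an approximation to $|x|$, and proved lower bounds using priors with matching moments; see also Cai and Low \cite{CL}. Their bounds over H\"older balls differ by a power of the logarithm. Han et al.\ \cite{HJM} found the exact rate over the Besov balls $B^s_{p,\infty}$ with $p<\infty$ and listed the H\"older case as open. Our rate for $K=1$ and Lipschitz $f$ is the analogue of theirs for $s=p=1$, and our lower bounds adapt the method of these papers.

We also borrow the median of means \cite{NY}, the correction of a pilot estimate by Taylor expansion \cite{BM}, the estimation of Taylor terms from independent subsamples (see, e.g., \cite{KL}), and the pairwise comparison principle of Goldenshluger and Lepski \cite{GL}. The main work here is the upper bound for $K\ge2$. It uses an expansion over many scales and adapts, with no loss in rate, to $K$ unknown monotone functions and an unknown outer law.

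\subsection{Problem Setting}
Let $X\in\R^J$ and $Y\in\R^K$ be random vectors, and put $g(y)=\E[X\mid Y=y]$. Given $f:\R^J\to\R$ and $N$ i.i.d.\ copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$, we wish to estimate
\[ I=\E f(g(Y)). \]
We write $\|\cdot\|$ for the Euclidean norm and consider the following conditions, with positive constants $\alpha_1,\alpha_2,\sigma,\beta$.
\begin{itemize}
\item[(F1)] $|f(x+v)-f(x)|\le\alpha_1\|v\|$ for all $x,v$.
\item[(F2)] $|f(x)-f(x+v)-f(x+v')+f(x+v+v')|\le\alpha_2\|v\|\|v'\|$ for all $x,v,v'$.
\item[(V)] $\E[\|X-g(y)\|^2\mid Y=y]\le\sigma^2$ for all $y$.
\item[(M)] There are nondecreasing $\T_k:\R\to[0,1]$ such that $\|g(y)-g(y')\|\le\beta\|\T(y)-\T(y')\|$ for all $y,y'$, where $\T(y)=(\T_1(y_1),\dots,\T_K(y_K))$.
\item[(C)] For some such $\T$ and all $y,y'$, the laws of $X$ given $Y=y$ and given $Y=y'$ have a coupling $(X_1,X_2)$ with $\|X_1-X_2\|\le\beta\|\T(y)-\T(y')\|$.
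\end{itemize}
Theorem~1 of \cite{HG} assumes (F1), (F2), (V) and (C). Condition (C) implies (M). We always assume (F1), and we set $\gamma=2$ if (F2) is also assumed and $\gamma=1$ otherwise. By mollification, (F2) implies that $f$ has an $\alpha_2$-Lipschitz gradient.

In value of information analysis, $X$ lists the net benefits of $J$ decisions, $Y$ is the outcome of a study, and $f(x)=\max_jx_j$. This $f$ satisfies (F1) but not (F2). The EVSI is $I-f(\E X)$. If $\bar X$ is the sample mean, then $f(\bar X)$ estimates the second term with MSE $O(N^{-1})$, so the difficulty lies in $I$.

\section{Proposed Method}\label{sec:method}

In this section and in the proof of Theorem~\ref{thm:upper}, we divide $X$ by $\max\{\sigma,\beta\sqrt K\}$ and rescale $f,\alpha_1,\alpha_2$ accordingly. Then (V) holds with $\sigma=1$, and
\begin{equation}\label{eq:norm}
\|g(y)-g(y')\|\le\max_k|\T_k(y_k)-\T_k(y'_k)|\le1 .
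\end{equation}
We take $N$ sufficiently large and put
\[
L=\log N,\quad H=(L/N)^{1/(K+2)},\quad s_*=\lfloor\log_2(1/H)\rfloor,\quad \ell=\lceil(K+3)\log_2L\rceil,\quad t_*=s_*+\ell .
\]
From the sample we form five disjoint blocks $S_1,\dots,S_5$ of size $n=\lfloor N/5\rfloor$.

The $k$-th coordinates of the outer samples in $S_1$ divide the $k$-th axis into at most $2n+1$ \emph{atoms}: the observed values, as singletons, and the open \emph{gaps} that remain. A \emph{box} is a product of $K$ intervals that are unions of atoms. There are at most $N^{2K}$ boxes. A \emph{grid} is a product of partitions of the axes into such intervals, and $\vee$ denotes common refinement.

For a set $A$, let $\nu(A)$ count the samples in $S_2$ with $Y^{(i)}\in A$. Let $q=\lceil8(2K+1)L\rceil$. If $\nu(A)\ge q$, form $q$ groups of size $\lfloor\nu(A)/q\rfloor$ from these samples, in the order of their indices. Let $\hat m(A)$ be the coordinatewise median of the group means of $X$, and put $\eps(A)=4\sqrt{Jq/\nu(A)}$. If $\nu(A)<q$, put $\hat m(A)=0$ and $\eps(A)=\infty$. We call a box $B$ \emph{$j$-flat} if
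\[ \|\hat m(A)-\hat m(B)\|\le2^{-j}+2\eps(A)\quad\text{for every box }A\subseteq B. \]
For $c\in\R^J$, let $\Lambda_c(x)=f(c)$ if $\gamma=1$ and $\Lambda_c(x)=f(c)+\nabla f(c)\cdot(x-c)$ if $\gamma=2$. Put $F_c=f-\Lambda_c$. Finally, let $\Pi$ be the projection of $\R$ onto $[f(\bar X)-\alpha_1,f(\bar X)+\alpha_1]$.

\begin{algorithm}[first-order estimator]\label{alg:pilot}
On each axis, fix a balanced binary tree of intervals whose root is $\R$ and whose leaves are the atoms. Start from the grid $\{\R^K\}$. For $j=0,\dots,s_*$ in turn, repeat the following step while the current grid has a cell that is not $j$-flat: choose such a cell, and replace each of its sides that is not an atom by its two children in the partition of that axis. Call the resulting grid $\G_j$.

For $y\in\R^K$, let $B_j$ be the cell of $\G_j$ containing $y$. Let $\hat\jmath$ minimize $2^{-j}+2\eps(B_j)$, and put $\tilde g(y)=\hat m(B_{\hat\jmath})$. The output is $\Pi\hat I_0$, where
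\[ \hat I_0=\frac1n\sum_{i\in S_3}\Lambda_{\tilde g(Y^{(i)})}(X^{(i)}). \]
\end{algorithm}

The algorithm terminates because a product of atoms is always flat. Given $S_1$ and $S_2$, the mean of $\hat I_0$ is $I-\Theta$, where
\[ \Theta=\E_Y F_{\tilde g(Y)}(g(Y)). \]
To reach the exact rate we also estimate $\Theta$, using the following local construction. Fix an even real Schwartz function $\kappa$ on $\R^J$ with $\int\kappa=1$, whose Fourier transform is supported in $\{\|\xi\|\le1/2\}$. Let
\[ c_0=\frac1{16(K+6)^2},\qquad D_j=\lceil c_02^{-j}L+\sqrt L\rceil\quad(0\le j\le\ell). \]
For $c,w\in\R^J$, a scale $a>0$ and vectors $W_{j,i}\in\R^J$, put $\Omega=c_0L/(12a)$ and $\phi(x)=\int F_c(x-z/\Omega)\kappa(z)\,dz$. Define
\begin{equation}\label{eq:Z}
Z(c,w,a,W)=(\Gamma_0\Gamma_1\cdots\Gamma_\ell\,\phi)(w),\qquad
\Gamma_j=\sum_{k=0}^{D_j}\frac1{k!}\prod_{i=1}^k(W_{j,i}\cdot\nabla).
\end{equation}

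A \emph{hierarchy} is a sequence of grids indexed by $t=0,\dots,t_*$, each refining the preceding one, such that the $t$-th grid has at most $2^{t+1}$ intervals per axis. Hierarchies are joined by $\vee$ level by level.

\begin{algorithm}[$K\ge2$]\label{alg:main}
Split $S_5$ into \emph{pools} indexed by $t=s_*-\ell,\dots,t_*$, of sizes $n_t=\lfloor2^{-|t-s_*|}n/3\rfloor$. From the outer samples in $S_4$, take $\lceil H^{-5/4}\rceil$ disjoint groups of $\lceil H^{-1/4}\rceil$ \emph{test points}. Put $Q=400J(K+2)^2$ and $b_{s,j}=2^{2s-(K+2)j}$.

For each pair of hierarchies $\cH,\cH'$, start with full pools and proceed as follows. Let $B_t(y)$ be the level-$t$ cell of $\cH\vee\cH'$ containing $y$. A \emph{draw} from $B_t(y)$ is the $X$-value of the next unused sample in pool $t$ whose $Y$-value lies in $B_t(y)$.
\begin{enumerate}
\item Call $s\in\{s_*-\ell,\dots,s_*\}$ \emph{admissible} for $y$ if
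\begin{equation}\label{eq:adm}
\nu(B_{s+j}(y))\ge QL\,2^{|s+j-s_*|}\,b_{s,j}\quad\text{for all }0\le j\le\ell .
\end{equation}
\item For a test point $y$ with no admissible level, put $Z_y=0$. Otherwise let $s=s(y)$ be its largest admissible level and $w=\hat m(B_s(y))$. For $i\le D_0$, let $W_{0,i}$ be the mean of $b_{s,0}$ draws from $B_s(y)$, minus $w$. For $1\le j\le\ell$ and $i\le D_j$, let $W_{j,i}$ be the mean of $b_{s,j}$ draws from $B_{s+j}(y)$ minus the mean of $b_{s,j}$ draws from $B_{s+j-1}(y)$. Put $Z_y=Z(\tilde g(y),w,2^{-s},W)$.
\item Let $\hat\Theta(\cH\vee\cH')$ be the median of the group means of $Z_y$, or $0$ if some required draw is unavailable.
\end{enumerate}
The output is $\hat I=\Pi(\hat I_0+\hat\Theta)$, where $\hat\Theta=\min_{\cH}\max_{\cH'}\hat\Theta(\cH\vee\cH')$.
\end{algorithm}

\begin{algorithm}[$K=1$]\label{alg:one}
If $\gamma=2$, let $\hat I=\Pi\hat I_0$. If $\gamma=1$, break ties among the $Y^{(i)}$ by independent uniform marks. Let $M=\lceil(NL)^{1/3}\rceil$ and $a=8\sqrt{JqM/n}$. The order statistics of $S_1$ of ranks $\lfloor kn/M\rfloor$, $0<k<M$, cut the line into intervals $A_1,\dots,A_M$. For each $k$, put $w_k=\hat m(A_k)$ and $Z_k=Z(w_k,w_k,a,W)$. Here $W_{j,i}=0$ for $j\ge1$, and each $W_{0,i}+w_k$ is the mean of $X$ over $\lceil a^{-2}\rceil$ unused samples of $S_5$ in $A_k$; if there are too few, put $Z_k=0$. With $\hat p_k$ the fraction of $S_3$ in $A_k$, the output is
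\[ \hat I=\Pi\sum_{k=1}^M\hat p_k\bigl(f(w_k)+Z_k\bigr). \]
\end{algorithm}

The reasoning behind Algorithm~\ref{alg:main} is as follows. At resolution $H$, a typical cell has just enough samples to locate its mean within $O(H)$ with high probability. In expectation, $\Gamma_j$ nearly shifts the argument of $\phi$ from the mean of one cell to the mean of the next finer cell. The finer means are estimated with much noise, but the increments shrink geometrically, so the degrees $D_j$ can shrink too. The second moment then grows by only a small power of $N$.

This requires cells that are small in the unknown coordinates $\T$. Any refinement of a suitable hierarchy is again suitable, so the min--max rule is accurate as soon as all these refinements give accurate values. The number of hierarchies is roughly exponential in $H^{-1}$, while the sample supports roughly $H^{-K}$ independent local estimates. A union bound is therefore possible when $K\ge2$.

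\begin{remark}\label{rem:cost}
We compare estimators by their number of samples, as \cite{HG} does. Our algorithms use $f$ and the constants $\alpha_1,\sigma,\beta$, but neither $\T$ nor the law of $Y$. For fixed $J$ and $K$, Algorithm~\ref{alg:pilot} runs in polynomial time with $O(N)$ evaluations of $f$ and, if $\gamma=2$, of $\nabla f$. We show that it is optimal up to logarithms. Formula \eqref{eq:Z} needs derivatives of a smoothed version of $f$, and Algorithm~\ref{alg:main} searches over superpolynomially many hierarchies. Its purpose is to identify the exact rate; we do not claim that it is practical.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the threshold above which $N$ is sufficiently large, depend only on $J,K,\alpha_1,\alpha_2,\sigma,\beta$. In particular they do not depend on $\T$ or on the law of $Y$. We write $p(A)=\Prb(Y\in A)$ and $g_A=\E[X\mid Y\in A]$, and we put
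\[
\delta_N=\begin{cases}(N\log N)^{-1/3}&\text{if }K=1,\\ \bigl(N(\log N)^{K+1}\bigr)^{-1/(K+2)}=H/L&\text{if }K\ge2.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let $\gamma\in\{1,2\}$. Assume (F1), (V), (M) and, if $\gamma=2$, (F2). Then the estimator of Algorithm~\ref{alg:main} or~\ref{alg:one} satisfies
\[ \E(\hat I-I)^2\lesssim N^{-1}+\delta_N^{2\gamma}. \]
Moreover, Algorithm~\ref{alg:pilot} satisfies $\E(\Pi\hat I_0-I)^2\lesssim N^{-1}+L^{2K+6}(L/N)^{2\gamma/(K+2)}$.
\end{theorem}

For the converse, let $f_1(x)=x_+=\max\{x,0\}$ and $f_2(x)=\int_0^x\min\{t_+,1\}\,dt$. Both satisfy (F1), and $f_2$ satisfies (F2).

\begin{theorem}\label{thm:lower}
Let $\gamma\in\{1,2\}$, $J=1$ and $f=f_\gamma$. Every estimator $\tilde I$ based on $N$ joint samples satisfies
\[ \sup\E(\tilde I-I)^2\gtrsim N^{-1}+\delta_N^{2\gamma}, \]
where the supremum is over the laws satisfying (V) and (C). This remains true if $Y$ is uniform on $[0,1]^K$ and $X-g(Y)$ is Gaussian and independent of $Y$. For $K\ge2$ it also remains true if $\T$ is known to be the identity on $[0,1]^K$.
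\end{theorem}

\begin{remark}
The lower bound extends to any $J$ by padding $X$ with zeros. In particular, the minimax MSE for the EVSI with $J\ge2$ decisions has order $\delta_N^2$. For $K\ge2$, knowing $\T$, the law of $Y$ and the law of the noise would improve at most the constant.
\end{remark}

\begin{remark}
Monotonicity of $\T_k$ is not written in the statement of \cite[Theorem~1]{HG}, but it is used in the proof of Lemma~1 there. No uniform rate is possible without it. Indeed, let $K=1$, let $Y$ be uniform and let $b=\min\{\sigma,\beta/2\}$. One could then take $X=g(Y)=\pm b$, with random signs on a partition much finer than $N^{-2}$. This cannot be distinguished from $X=\pm b$ independent of $Y$, for which $g=0$.
\end{remark}

We prepare for the proof of Theorem~\ref{thm:upper} by introducing a good event and an ideal hierarchy. Put $u=(2K+2)L$. Let $\cE$ be the event, determined by $S_1$ and $S_2$, that every gap has marginal probability at most $3L/n$ and every box $A$ satisfies
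\begin{equation}\label{eq:E}
np(A)/2-u\le\nu(A)\le2np(A)+u,\qquad \|\hat m(A)-g_A\|\le\eps(A)\ \text{ if }\nu(A)\ge q .
\end{equation}
Then $\Prb(\cE^c)\lesssim N^{-1}$. To see this, note that by the quantile transform the gap condition fails on a given axis with probability at most $(n+1)(1-3L/n)^n$. Given $S_1$, each bound on $\nu(A)$ fails with probability at most $e^{-u}$, by Chernoff's inequality. By \eqref{eq:norm}, the total variance of $X$ given $Y\in A$ is at most $2$. So a coordinate of a group mean errs by more than $4\sqrt{q/\nu(A)}$ with probability at most $1/4$. By Hoeffding's inequality, the last bound in \eqref{eq:E} fails with probability at most $Je^{-q/8}\le JN^{-2K-1}$. A union bound over the boxes gives the claim.

The ideal hierarchy $\cH^*=(\G_t^*)_{t\le t_*}$ is defined as follows. On axis $k$, consider the initial segments $\{\T_k\le i2^{-t}\}$ for $0<i<2^t$. If a segment is a union of atoms, cut at its end. Otherwise it splits a gap; cut on both sides of this gap and call the gap \emph{exceptional}. These grids are nested and have fewer than $2^{t+1}$ intervals per axis. Let $\cN$ be the set of points with a coordinate in an exceptional gap. By \eqref{eq:norm},
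\begin{equation}\label{eq:osc}
\text{if $y\notin\cN$, then $g$ has oscillation at most $2^{-t}$ on the cell of $\G^*_t$ containing $y$.}
\end{equation}
On $\cE$ we also have
\begin{equation}\label{eq:N}
p(\cN)\le3K2^{t_*}L/n\lesssim L^{K+3}H^{K+1}.
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $r(y)=\|\tilde g(y)-g(y)\|$. On $\cE$ we have $r\le5$ everywhere, and
\[ \E_Y\bigl[r(Y)^v1_{Y\notin\cN}\bigr]\lesssim L^{K+1}H^v\qquad(1\le v\le K+2). \]
\end{lemma}

\begin{proof}
We first bound the size of $\G_j$. Suppose that a cell $B$ is not $j$-flat because of a box $A\subseteq B$. Then $\nu(B)\ge\nu(A)\ge q>6L+u$, so no side of $B$ is a gap. Since $\eps(B)\le\eps(A)$, \eqref{eq:E} gives $\|g_A-g_B\|>2^{-j}$. By \eqref{eq:norm}, some $\T_k$ has oscillation greater than $2^{-j}$ on the $k$-th side of $B$. This side is not an atom, so it is split, and we charge the step to it.

No tree node is charged twice. By monotonicity, each depth of each tree has fewer than $2^j$ nodes with oscillation greater than $2^{-j}$. Hence $O(L2^j)$ steps occur up to the end of stage $j$, and $\G_j$ has $O(L2^j)$ intervals per axis. Also $\G_0=\{\R^K\}$.

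Fix $y\notin\cN$ and $j\le s_*$, and let $A\subseteq B_j$ be the cell of $\G_j\vee\G_j^*$ containing $y$. The cells $B_j$ and $B_{\hat\jmath}$ are nested. Flatness of the larger one and the choice of $\hat\jmath$ give
\[ \|\hat m(B_{\hat\jmath})-\hat m(B_j)\|\le2\bigl(2^{-j}+2\eps(B_j)\bigr)\le2\bigl(2^{-j}+2\eps(A)\bigr). \]
Flatness also gives $\|\hat m(B_j)-\hat m(A)\|\le2^{-j}+2\eps(A)$, and \eqref{eq:E} and \eqref{eq:osc} give $\|\hat m(A)-g(y)\|\le\eps(A)+2^{-j}$. Thus
\[ r(y)\le4\cdot2^{-j}+7\eps(A). \]
For $j=0$ we have $A=\R^K$ and the argument applies to every $y$, so $r\le5$.

If $\eps(A)>2^{-j}$, then $p(A)\lesssim L4^j/N$ by \eqref{eq:E}. The grid $\G_j\vee\G_j^*$ has $O((L2^j)^K)$ cells, so
\[ \Prb_Y\bigl(r(Y)>11\cdot2^{-j},\ Y\notin\cN\bigr)\lesssim L^K(2^jH)^{K+2}. \]
The required moment is therefore at most a constant times $H^v+L^KH^v\sum_{j\le s_*}(2^jH)^{K+2-v}$. The sum has $O(L)$ terms, each at most $1$.
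\end{proof}

The next lemma analyzes \eqref{eq:Z}. We use the elementary bounds
\begin{equation}\label{eq:F}
|F_c(x)|\lesssim\|x-c\|^\gamma,\qquad |F_c(x)-F_c(x')|\lesssim(\|x-c\|+\|x'-c\|)^{\gamma-1}\|x-x'\|.
\end{equation}

\begin{lemma}\label{lem:local}
Fix $c,w,a$. Let the $W_{j,i}$ be independent, with
\[ \E W_{j,i}=\Delta_j,\qquad\|\Delta_j\|\le2a2^{-j},\qquad\E\|W_{j,i}\|^2\le9a^22^{(K+2)j}. \]
Put $x=w+\sum_{j=0}^\ell\Delta_j$ and $\Phi=(a+\|x-c\|)^\gamma$. Then $Z=Z(c,w,a,W)$ satisfies
\[ |\E Z-F_c(x)|\lesssim(a/L)^\gamma+L^{-K-3}\Phi,\qquad\E Z^2\lesssim H^{-1/8}\Phi^2. \]
\end{lemma}

\begin{proof}
Convolution with $\kappa$ reproduces affine functions, and $F_c-F_x$ is affine. Hence
\[ |\phi(x)-F_c(x)|=\Bigl|\int F_x(x-z/\Omega)\kappa(z)\,dz\Bigr|\lesssim\Omega^{-\gamma}\lesssim(a/L)^\gamma. \]
For unit vectors $v_1,\dots,v_k$, the derivatives of order at most $J+3$ of $\hat\kappa(\xi)\prod_i(\xi\cdot v_i)$ are $O((k+1)^{J+3}2^{-k})=O(1)$. So $\|\nabla^k\kappa(z)\|\lesssim(1+\|z\|)^{-J-3}$ uniformly in $k$, where the norm is that of a multilinear form. Placing the derivatives on $\kappa$ and using \eqref{eq:F} and $\Omega^{-1}\lesssim a$, we obtain
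\begin{equation}\label{eq:bern}
\|\nabla^k\phi(z)\|\le C\Phi\,\Omega^k\qquad\text{for all $k\ge0$ and }\|z-w\|\le4a,
\end{equation}
with $C$ independent of $k$.

By independence, $\E Z$ is given by \eqref{eq:Z} with $\Gamma_j$ replaced by $\sum_{k\le D_j}(\Delta_j\cdot\nabla)^k/k!$. By Taylor's formula this operator equals $U_j-R_j$, where
\[
U_jh(z)=h(z+\Delta_j),\qquad R_jh(z)=\int_0^1\frac{(1-\tau)^{D_j}}{D_j!}(\Delta_j\cdot\nabla)^{D_j+1}h(z+\tau\Delta_j)\,d\tau .
\]
Expand $\prod_j(U_j-R_j)\phi(w)$. The term without any $R_j$ is $\phi(x)$. All other terms involve only points within $\sum_j\|\Delta_j\|\le4a$ of $w$. Since $\Omega\|\Delta_j\|\le D_j/6$, \eqref{eq:bern} gives
\[
|\E Z-\phi(x)|\le C\Phi\Bigl(\prod_{j=0}^\ell(1+\eta_j)-1\Bigr),\qquad
\eta_j=\frac{(\Omega\|\Delta_j\|)^{D_j+1}}{(D_j+1)!}\le\Bigl(\frac e6\Bigr)^{D_j+1}\le2^{-\sqrt L}.
\]
This is $O(\ell2^{-\sqrt L}\Phi)=O(L^{-K-3}\Phi)$, which proves the first claim.

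For the second, note that $\Omega(\E\|W_{j,i}\|^2)^{1/2}\le D_j2^{(K+4)j/2}$. By \eqref{eq:bern}, Minkowski's inequality and independence,
\[
(\E Z^2)^{1/2}\le C\Phi\prod_{j=0}^\ell\sum_{k=0}^{D_j}\frac{(D_j2^{(K+4)j/2})^k}{k!}
\le C\Phi\exp\Bigl(\sum_{j=0}^\ell D_j\bigl(1+\tfrac{(K+4)j}2\bigr)\Bigr).
\]
The exponent is at most $(K+6)c_0L+O(\ell^2\sqrt L)$. Hence $\E Z^2\lesssim N^{1/(8(K+6))+o(1)}\Phi^2\lesssim H^{-1/8}\Phi^2$.
\end{proof}

\begin{lemma}\label{lem:supply}
Let $K\ge2$, and condition on $S_1,S_2$ in $\cE$. With probability $1-O(N^{-1})$, every draw required by Algorithm~\ref{alg:main} is available, for all pairs $\cH,\cH'$.
\end{lemma}

\begin{proof}
Put $Q_0=8(K+2)^2$, so that $Q\ge50Q_0$. With probability $1-O(N^{-1})$, the following hold for all boxes $B$ and all pools $t$:
\begin{enumerate}
\item[(i)] pool $t$ has at least $n_tp(B)/2-u$ samples in $B$;
\item[(ii)] $B$ contains at most $v_B=Q_0(1+H^{-7/4}p(B))$ test points.
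\end{enumerate}
Item (i) follows as in \eqref{eq:E}. There are at most $4H^{-3/2}$ test points, so (ii) fails for a given $B$ with probability at most $(4eH^{-3/2}p(B)/v_B)^{v_B}\le H^{Q_0/4}=(L/N)^{2K+4}$.

Assume (i) and (ii), and fix a pair of hierarchies. Let $B$ be a level-$t$ cell from which a draw is required, and put $V=2^{-|t-s_*|}\nu(B)$. A test point in $B$ with $t=s(y)+j$ requires at most $Lb_{s(y),j}$ draws from it, because all degrees are at most $L/2$. By \eqref{eq:adm}, this number is at most $\min\{V/Q,LH^{-2}\}$.

For large $N$ every $b_{s,j}$ is an integer exceeding $L$, so $\nu(B)\ge V\ge L^2$. Then \eqref{eq:E} gives $\nu(B)/3\le np(B)\le3\nu(B)$. By (i), at least $V/24-u\ge V/25$ draws are available. By (ii) and $N^{-1}\le H^4$, the number required is at most
\[ Q_0V/Q+Q_0LH^{-15/4}p(B)\le\bigl(1/50+O(2^\ell LH^{1/4})\bigr)V\le V/25.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
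By \eqref{eq:norm}, $|I-f(\E X)|\le\alpha_1$. Comparing $\Pi$ with the projection centered at $f(\E X)$ gives
\begin{equation}\label{eq:clip}
|\Pi z-I|\le\min\{|z-I|,2\alpha_1\}+\alpha_1\|\bar X-\E X\|\qquad(z\in\R).
\end{equation}
Since $\E\|\bar X-\E X\|^2\le2/N$, it suffices to bound the error before projection, and we may discard events of probability $O(N^{-1})$.

\medskip\noindent\underline{The first-order estimator:}
Condition on $S_1,S_2$ in $\cE$. Since $r\le5$, we have $|\Lambda_{\tilde g(Y)}(X)-I|\lesssim1+\|X-g(Y)\|$. Therefore
\begin{equation}\label{eq:I0}
\E(\hat I_0+\Theta-I)^2\lesssim N^{-1}.
\end{equation}
Lemma~\ref{lem:pilot}, \eqref{eq:N} and \eqref{eq:F} give $|\Theta|\lesssim L^{K+3}H^\gamma$. This proves the claim about Algorithm~\ref{alg:pilot}. It also settles the case $K=1$, $\gamma=2$, in which $L^8H^4=o(N^{-1})$.

\medskip\noindent\underline{One refinement of $\cH^*$, for $K\ge2$:}
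Keep the conditioning, fix a hierarchy $\cH$, and run Algorithm~\ref{alg:main} with $\cH\vee\cH^*$. Extend each pool to an infinite i.i.d.\ sequence. By Lemma~\ref{lem:supply}, this changes nothing outside one event of probability $O(N^{-1})$ that does not depend on $\cH$. The subsequences of a pool that fall in different cells are now independent i.i.d.\ sequences with the respective conditional laws. Given the test points, the draws occupy fixed, disjoint positions in these subsequences. Hence the pairs $(y,Z_y)$ are i.i.d.\ over the test points. Let $(Y,Z_Y)$ denote one such pair.

If $s$ is not admissible for $y$, then for some $j$ the cell $B_{s+j}(y)$ violates \eqref{eq:adm}. By \eqref{eq:E}, such a cell has probability $O(L2^{s_*-s+j}b_{s,j}/N)$. Level $t$ has $O(2^{tK})$ cells, and $2^{s_*(K+2)}\le N/L$. Thus
\begin{equation}\label{eq:tail}
\Prb(s\text{ is not admissible for }Y)\lesssim\sum_{j\ge0}2^{(s+j)K}\frac LN\,2^{s_*-s+j}\,2^{2s-(K+2)j}\lesssim2^{-(K+1)(s_*-s)}.
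\end{equation}
Let $\mathcal A$ be the set of $y\notin\cN$ that have an admissible level, and put $a(y)=2^{-s(y)}$ on $\mathcal A$. If $s(y)=s<s_*$, then $s+1$ is not admissible. Since $K+1>\gamma$, we get
\begin{equation}\label{eq:a}
\E[a(Y)^\gamma1_{Y\in\mathcal A}]\lesssim H^\gamma,\qquad a(y)\lesssim L^{K+3}H .
\end{equation}

Fix $y\in\mathcal A$ and write $s=s(y)$, $a=a(y)$. We check the conditions of Lemma~\ref{lem:local}. By \eqref{eq:adm}, $\nu(B_s(y))\ge16Jq4^s$, so $\|\Delta_0\|\le\eps(B_s(y))\le a$. For $j\ge1$ we have $\Delta_j=g_{B_{s+j}(y)}-g_{B_{s+j-1}(y)}$, and \eqref{eq:osc} gives $\|\Delta_j\|\le2a2^{-j}$. Also $\E\|W_{j,i}\|^2\le a^2+4/b_{s,j}\le5a^22^{(K+2)j}$. The point $x$ of the lemma is $g_{B_{s+\ell}(y)}$, so $\|x-g(y)\|\le a2^{-\ell}\le aL^{-K-3}$. Lemma~\ref{lem:local} and \eqref{eq:F} now yield
\begin{align}
|\E Z_y-F_{\tilde g(y)}(g(y))|&\lesssim(a/L)^\gamma+L^{-K-3}(a+r(y))^\gamma,\label{eq:bias}\\
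\E Z_y^2&\lesssim H^{-1/8}(a+r(y))^{2\gamma}.\label{eq:var}
\end{align}

By \eqref{eq:a} and Lemma~\ref{lem:pilot}, the integral of \eqref{eq:bias} over $\mathcal A$ is $O(\delta_N^\gamma)$. The set $\cN$ contributes $O(L^{K+3}H^{K+1})=O(\delta_N^\gamma)$ to $\Theta$. By \eqref{eq:tail}, the remaining points have probability $O(2^{-(K+1)\ell})=O(L^{-K-5})$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pilot} with $v=2\gamma\le K+2$, they contribute $O(H^\gamma L^{-2})$ to $\Theta$. Writing $Z'=Z_Y1_{Y\notin\cN}$ and integrating \eqref{eq:var} as well, we conclude that
\[ |\E Z'-\Theta|\le C\delta_N^\gamma,\qquad\E(Z')^2\lesssim L^{4(K+3)}H^{2\gamma-1/8}, \]
with $C$ independent of $\cH$.

A group mean of $Z'$ thus has variance $O(L^{4(K+3)}H^{2\gamma+1/8})=o(\delta_N^{2\gamma})$. A group meets $\cN$ with probability $O(H^{-1/4}p(\cN))=o(1)$. So each group mean of $Z_y$ lies within $(C+1)\delta_N^\gamma$ of $\Theta$ with probability at least $3/4$. By Hoeffding's inequality,
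\begin{equation}\label{eq:conf}
\Prb\bigl(|\hat\Theta(\cH\vee\cH^*)-\Theta|>(C+1)\delta_N^\gamma\bigr)\le\exp(-H^{-5/4}/8).
\end{equation}

\medskip\noindent\underline{The min--max step:}
There are at most $\prod_{t\le t_*}N^{K2^{t+1}}=\exp(O(L^{K+4}/H))$ hierarchies. Hence, with probability $1-O(N^{-1})$, the event in \eqref{eq:conf} occurs for no $\cH$. In that case
\[
\Theta-(C+1)\delta_N^\gamma\le\min_{\cH}\hat\Theta(\cH\vee\cH^*)\le\hat\Theta\le\max_{\cH'}\hat\Theta(\cH^*\vee\cH')\le\Theta+(C+1)\delta_N^\gamma .
\]
Together with \eqref{eq:clip} and \eqref{eq:I0}, this proves the theorem for $K\ge2$.

\medskip\noindent\underline{The case $K=1$, $\gamma=1$:}
Let $G$ be the distribution function of $Y$ and $U$ the tie-breaking mark. The variable $Y'=(1-U)G(Y-)+UG(Y)$ is uniform and $Y=G^{-1}(Y')$ almost surely. The algorithm uses only the ranks of $Y'$. Replacing $\T$ by $\T\circ G^{-1}$, we may assume that $Y$ is uniform.

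By Chernoff's inequality and the argument for \eqref{eq:E}, the following hold for all $k$ with probability $1-O(N^{-1})$: $1/(2M)\le p(A_k)\le2/M$; each of $S_2$ and $S_5$ has at least $n/(4M)$ samples in $A_k$; and $\|w_k-g_{A_k}\|\le\eps(A_k)\le a$. The algorithm needs at most $La^{-2}\le n/(4M)$ samples of $S_5$ in each interval. As before, we may therefore condition on such $S_1,S_2$ and treat $S_5$ as infinite.

Note that $a\asymp L/M$. By Lemma~\ref{lem:local}, the errors $\zeta_k=f(w_k)+Z_k-f(g_{A_k})$ have mean $O(1/M)$ and variance $O(H^{-1/8}L^2/M^2)$. They are independent of each other and of $S_3$. Since $\E\sum_k\hat p_k^2\lesssim1/M$,
\[ \E\Bigl(\sum_k\hat p_k\zeta_k\Bigr)^2\lesssim M^{-2}+H^{-1/8}L^2M^{-3}\lesssim M^{-2}. \]
Next, $\sum_k\hat p_kf(g_{A_k})$ has variance $O(N^{-1})$. Its bias is at most $2\alpha_1/M$, because the oscillations of $\T$ on the intervals $A_k$ sum to at most $1$. As $M^{-1}\le\delta_N$, the proof is complete.
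\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y$ be uniform on $[0,1]^K$ and $X=g(Y)+\sigma\xi$, with $\xi$ an independent standard normal variable. Then (V) holds, and (M) implies (C) by using the same $\xi$ for both conditional laws. The choices $g\equiv1/2$ and $g\equiv1/2+N^{-1/2}$ give sample laws with bounded Kullback--Leibler divergence, and values of $I$ that differ by at least $N^{-1/2}/2$. Le Cam's two-point bound gives the term $N^{-1}$. For the other term we use two priors.

\medskip\noindent\underline{Matching moments:}
Choose a nonzero real Schwartz function $\psi$ on $\R$ whose Fourier transform vanishes on $(-1,1)$. Then $\int\psi=0$, and we normalize so that its positive and negative parts $\psi_\pm$ are probability densities. The function $z\mapsto\int(t-z)_+^\gamma\psi(t)\,dt$ has $(\gamma+1)$-th derivative $\pm\gamma!\,\psi$, so it is not identically zero. After translating $\psi$, we may assume that $\int t_+^\gamma\psi(t)\,dt\ne0$.

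For an integer $D$, let $\mu_\pm$ be the law of $\sin(t/D)$ when $t$ has density $\psi_\pm$. For $k<D$, all frequencies of $\sin^k(t/D)$ lie in $(-1,1)$. Hence $\mu_+$ and $\mu_-$ have the same moments of order less than $D$. Moreover, $|\sin(t/D)|\le|t|/D$ and dominated convergence give
\begin{equation}\label{eq:mu}
\int|\theta|^v\,d\mu_\pm\le C_vD^{-v}\quad(v\ge1),\qquad
\lim_{D\to\infty}D^\gamma\!\int\theta_+^\gamma\,d(\mu_+-\mu_-)=\int t_+^\gamma\psi(t)\,dt\ne0 .
\end{equation}
We take $D=\lceil C_*L\rceil$ with a sufficiently large constant $C_*$.

\medskip\noindent\underline{The two priors:}
Let $(M,\lambda)=(\lceil1/H\rceil,\beta)$ if $K\ge2$, and $(M,\lambda)=(\lceil(NL)^{1/3}\rceil,\beta L)$ if $K=1$. In both cases
\begin{equation}\label{eq:scal}
\lambda^2NM^{-K-2}\le\beta^2L,\qquad\lambda/(MD)\asymp\delta_N,\qquad\lambda/M\to0 .
\end{equation}
Divide $[0,1]^K$ into $M^K$ equal cubes. Put $g(y)=\lambda\theta_A\operatorname{dist}(y,\partial A)$ on each cube $A$, and $g=0$ elsewhere. Under the two priors, the $\theta_A$ are i.i.d.\ with law $\mu_+$ and $\mu_-$, respectively.

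If $K\ge2$, then $g$ is $\beta$-Lipschitz and (M) holds with $\T_k(t)=\min\{t_+,1\}$. If $K=1$, the total variation of $g$ is $\lambda M^{-1}\sum_A|\theta_A|$, whose mean is at most $C_1\beta L/D\le\beta/10$. So with prior probability at least $9/10$, (M) holds with $\T(y)=\beta^{-1}\int_{-\infty}^y|g'|$.

Since $|g|\le1$, we have $I=c(\lambda/M)^\gamma M^{-K}\sum_A(\theta_A)_+^\gamma$, where $c>0$ depends only on $K$ and $\gamma$. By \eqref{eq:mu} and \eqref{eq:scal}, the two prior means of $I$ differ by some $\Delta\asymp\delta_N^\gamma$, and the prior variances are $O(\Delta^2M^{-K})$. Thus $I$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$.

\medskip\noindent\underline{Indistinguishability:}
With probability $1-o(1)$, every cube contains at most $2NM^{-K}$ outer samples. Condition on such outer samples. The cubes are then independent, and cube $A$ has a sufficient statistic with law $\mathrm N(\tau_A\theta_A,1)$, where
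\[ \tau_A^2=\sigma^{-2}\lambda^2\sum_{Y^{(i)}\in A}\operatorname{dist}(Y^{(i)},\partial A)^2\le2\beta^2\sigma^{-2}L . \]
The density of this law with respect to $\mathrm N(0,1)$ is $\sum_k(\tau_A\theta_A)^k\mathrm{He}_k/k!$, where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By moment matching, the squared $L^2(\mathrm N(0,1))$ distance between the two mixture densities is at most
\[ 4\sum_{k\ge D}\tau_A^{2k}/k!\le4\sum_{k\ge D}(e\tau_A^2/D)^k\le N^{-4} \]
when $C_*$ is large. There are at most $N$ cubes, so the two mixture laws of the whole sample have total variation distance $o(1)$.

Now let $\tilde I$ have worst-case MSE $R$. Consider the test that selects the prior whose mean of $I$ is closer to $\tilde I$. Under either prior it errs with probability at most $1/10+o(1)+16R/\Delta^2$. The two error probabilities must sum to at least $1-o(1)$. Hence $R\gtrsim\Delta^2\asymp\delta_N^{2\gamma}$.
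\end{proof}

\section{Comparison with the Sparse Grid Estimator}\label{sec:sg}

We recall the estimator of \cite{HG}, with $N=2^m$. The only stratum at level $0$ is the whole sample. Each stratum at level $d-1$ is halved according to the order of the coordinate $Y_{(d-1\bmod K)+1}$, and the halves are the strata at level $d$. We break ties by independent uniform marks. Let $P_d$ be the average of $f(\bar X_B)$ over the level-$d$ strata $B$, where $\bar X_B$ is the mean of $X^{(i)}$ over $B$. Define $Q_d$ in the same way, but with each level-$(d-1)$ stratum halved according to the index $i$. The estimator is
\[ \hat I_{\rm SG}=\sum_{d=0}^mP_d-\sum_{d=1}^mQ_d . \]

\begin{theorem}\label{thm:sg}
Assume (F1), (V) and (C). Then $\E(\hat I_{\rm SG}-I)^2\lesssim N^{-2/(K+2)}$. If (F2) also holds, then
\[ \E(\hat I_{\rm SG}-I)^2\lesssim N^{-2/K}+N^{-1}(\log N)^2 . \]
For $f=f_2$, the supremum of this MSE over the laws satisfying (V) and (C) is at least a constant times $N^{-2/K}$.
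\end{theorem}

\begin{proof}
We use the three-term decomposition and the coupling of \cite{HG}, but we average the diameters of the strata before squaring them. For a stratum $B$, let $w_B$ be the diameter of $\{\T(Y^{(i)}):i\in B\}$. A split along coordinate $k$ at least halves the average range of $\T_k$ over the strata, and it does not increase the other average ranges. Hence, as in \cite[Lemma~1]{HG}, the average of $w_B$ at level $d$ is at most $2K2^{-d/K}$.

Put $h_d=2^{-d/K}$ and $v_d=2^{(d-m)/2}$. Let $\mathbf Y$ denote the outer samples with their marks. A superscript $g$ means that each $X^{(i)}$ is replaced by $g(Y^{(i)})$. Write
\[ \hat I_{\rm SG}-I=(\hat I_{\rm SG}^g-I)+(\E[\hat I_{\rm SG}\mid\mathbf Y]-\hat I_{\rm SG}^g)+(\hat I_{\rm SG}-\E[\hat I_{\rm SG}\mid\mathbf Y]). \]

\medskip\noindent\underline{The first term:}
It equals $P_m^g-I+\sum_{d=1}^m(P_{d-1}^g-Q_d^g)$, and $P_m^g-I$ has $L^2$ norm $O(N^{-1/2})$. Condition on the unordered collection of marked outer samples. This fixes the strata as sets of points, and each index-based half of a level-$(d-1)$ stratum $B$ is a uniformly random half. The mean of $g$ over this half differs from its mean over $B$ by at most $\beta w_Bv_d$ in $L^2$. By (F1) and Minkowski's inequality, $P_{d-1}^g-Q_d^g$ has $L^2$ norm $O(h_dv_d)$.

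\medskip\noindent\underline{The second term:}
Condition on $\mathbf Y$. Level $0$ contributes at most $\alpha_1\sigma N^{-1/2}$. For a level-$(d-1)$ stratum $B$, match its two coordinate-based halves with its two index-based halves. Pair the samples in two matched halves, and couple the pairs independently using (C). The two means of $X$ are then distributed as $\mu+\xi$ and $\mu'+\xi'$, where $\mu,\mu'$ are the means of $g$, the vectors $\xi,\xi'$ are centered, and
\[
\|\mu-\mu'\|\le\beta w_B,\qquad\E\|\xi\|,\ \E\|\xi'\|\le\sigma v_d,\qquad\E\|\xi-\xi'\|\le\beta w_Bv_d .
\]
The contribution of level $d$ is the average, over the matched halves, of
\[ \E\bigl[f(\mu+\xi)-f(\mu)-f(\mu'+\xi')+f(\mu')\bigr]. \]
By (F1), this is at most $2\alpha_1\min\{\beta w_B,\sigma v_d\}$ in absolute value. Under (F2) it is also at most $\alpha_2\|\mu-\mu'\|\,\E\|\xi\|+\alpha_1\E\|\xi-\xi'\|\lesssim w_Bv_d$. So level $d$ contributes $O(\min\{h_d,v_d\})$ in general, and $O(h_dv_d)$ under (F2).

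\medskip\noindent\underline{The third term:}
Given $\mathbf Y$, each $P_d$ and $Q_d$ is an average of $2^d$ independent variables of variance at most $\alpha_1^2\sigma^2v_d^2$. The third term therefore has $L^2$ norm $O(mN^{-1/2})$.

Both upper bounds now follow from $h_dv_d\le\min\{h_d,v_d\}$ and
\[ \sum_{d=1}^m\min\{h_d,v_d\}\lesssim N^{-1/(K+2)},\qquad\sum_{d=1}^mh_dv_d\lesssim N^{-1/K}+mN^{-1/2}. \]

\medskip\noindent\underline{The lower bound:}
Let $Y$ be uniform on $[0,1]^K$ and $X=b1_{Y_k>\tau}$, where $b=\min\{\beta,1\}$ and $0<\tau<1$. Conditions (V) and (C) hold with $\T_k(t)=1_{t>\tau}$. We have $\E P_m=I$, and $P_{d-1}\le Q_d$ by convexity of $f_2$. Thus $I-\E\hat I_{\rm SG}\ge\E(Q_m-P_{m-1})$. The strata at level $m-1$ are pairs, and $Q_m-P_{m-1}$ is $b^2/8$ times the fraction of pairs separated by $\{y_k=\tau\}$.

Integrating this fraction over $\tau$ and summing over $k$ gives the mean $\|\cdot\|_1$-distance within the pairs. This is at least the mean nearest neighbor distance. The latter has expectation $\gtrsim N^{-1/K}$, because a given sample has a neighbor within distance $z$ with probability at most $N(2z)^K$. So the bias has magnitude $\gtrsim N^{-1/K}$ for some $k$ and $\tau$.
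\end{proof}

By Theorem~\ref{thm:lower}, the sparse grid estimator is therefore minimax for the EVSI up to a logarithmic factor, and it needs no tuning. Under (F2) it is minimax up to a logarithmic factor for $K\le2$, but it loses a power of $N$ for every $K\ge3$.

\section{Concluding Remarks}

We have determined the minimax MSE for nested expectations in the model of Hironaka and Goda, including the logarithmic factors, with and without their second-order condition on $f$. The upper bound needs only regularity of the conditional mean in place of their coupling assumption. The lower bound shows that no estimator based on joint samples avoids the curse of dimensionality in this model.

The results are asymptotic, and we have not run numerical experiments. They concern the worst case over $f$, so particular functions may allow faster rates. For $K\ge2$ we do not know whether the exact rate can be attained in polynomial time, or without bounds on $\sigma$ and $\beta$.

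\end{document}
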